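# Self-adaptive algorithms for convex bilevel optimization over consistent proximal split problems: the Kadec–Klee condition and a sharp inner rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuous convex function $\omega$ over a nonempty set $\Omega=\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)$ in Hilbert space. Two self-adaptive algorithms are shown to converge strongly whenever the solution is unique and $\omega$ has the Kadec–Klee property there. They need no smoothness, strong convexity or operator norm. For strictly convex $\omega$, we prove that a deterministic proximal method converging strongly on all solvable problems of this form exists if and only if $\omega$ has the Kadec–Klee property at every point other than its global minimizer. The second algorithm, which uses proximal mappings with growing parameters, has rate $o(n^{-2})$ for the Moreau-regularized inner objective. From any starting point outside $\Omega$, its worst-case bound is independent of $\omega$ and asymptotically equals the deterministic lower bound for linear equations, constant included.

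**Keywords.** Convex bilevel optimization; Kadec–Klee property; Oracle complexity; Self-adaptive algorithm; Strong convergence.

## 1. Introduction

A convex bilevel problem uses an outer objective to select one solution of an inner problem. Let $H_1,H_2$ be real Hilbert spaces, and let $\Gamma_0(H)$ denote the proper, convex, lower semicontinuous functions on $H$. The outer problem considered here is
$$\min_{x\in\Omega}\omega(x),\tag{1.1}$$
where $\Omega$ is the solution set of
$$\min_{x\in H_1}g(x)+f(Ax).\tag{1.2}$$
Here $g\in\Gamma_0(H_1)$, $f\in\Gamma_0(H_2)$, and $A:H_1\to H_2$ is bounded and linear. As in [12, 18], the inner problem is assumed to be consistent, that is, $\Omega=\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\neq\emptyset$. For every $\lambda>0$, $\Omega$ is then also the set of minimizers of
$$F_\lambda(x):=g(x)+f_\lambda(Ax),\qquad f_\lambda(y):=\min_u\Big\{f(u)+\frac1{2\lambda}\|u-y\|^2\Big\}.\tag{1.3}$$

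In 2014, Moudafi and Thakur [12] solved the inner problem with step-sizes that do not involve $\|A\|$, building on López et al. [10]. In 2017, Sabach and Shtern [15] treated bilevel problems by averaging an inner step and an outer step. In 2023, Zhao and Duan [18] joined these ideas in the scheme
$$x_{n+1}=\beta_n(x_n-\gamma\nabla\omega(x_n))+(1-\beta_n)\operatorname{prox}_{\lambda\mu_ng}\big(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda f})Ax_n\big).$$
Their main theorem [18, Theorem 3.2] gives strong convergence when $\omega$ is $\varpi$-strongly convex, $\nabla\omega$ is $L_\omega$-Lipschitz, and $0<\gamma\le2/(L_\omega+\varpi)$. It gives no rate.

Related work has weakened these hypotheses or added rates. Latafat et al. [8] removed strong convexity in $\mathbb R^d$ and gave an adaptive linesearch. Merchav, Sabach and Teboulle [11] obtained the inner rate $O(n^{-2})$ in $\mathbb R^d$, with convergence to a bilevel solution under an error bound. Boţ et al. [1] proved the rate $o(n^{-2})$ and weak convergence in Hilbert space under geometric conditions on the inner objective. In 2026, Shehu [16] and Li, He and Xiao [9] obtained $o(n^{-2})$ together with strong convergence without such conditions, for $\omega$ a squared distance to a point and with a known Lipschitz constant. These papers allow general composite inner problems. On the negative side, Zhang et al. [17] showed that finite-time guarantees for the absolute error at both levels are in general unavailable. This does not exclude asymptotic convergence.

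We ask which outer functions admit a strongly convergent method at all, and how much the selection slows down the inner level. In the setting of [18], we prove the following.

1. Strong convergence holds for every continuous convex $\omega$ such that (1.1) has a unique solution and $\omega$ has the Kadec–Klee property at it (Theorems 3.2 and 3.4).
2. For continuous strictly convex $\omega$, the Kadec–Klee property away from the global minimizer is necessary and sufficient for the existence of a deterministic method that converges strongly on all solvable problems (Theorem 3.5). Strict convexity, coercivity and a Lipschitz gradient together do not suffice (Example 4.1).
3. Selection has asymptotically no worst-case cost. Let $\|A\|\le L$ and $R=\operatorname{dist}(x_0,\Omega)>0$. After $n$ evaluations of each of $A$, $A^*$ and the two proximal mappings, Algorithm 2 satisfies
$$F_\lambda(x_n)-\min F_\lambda\le(1+o(1))\frac{L^2R^2}{8\lambda n^2}.\tag{1.4}$$
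The $o(1)$ term depends only on $n$, $L$ and $\lambda$, and the algorithm is given neither $L$ nor $R$. No deterministic method has a smaller dimension-independent constant (Example 4.2).

For comparison, OptISTA [7] is exactly optimal for general composite minimization. Applied to (1.3), it gives $L^2R^2/(\lambda(n+1)^2)$, with $L$ and $n$ known in advance and with no outer level. The factor $8$ gained in (1.4) relies on consistency and on access to $\operatorname{prox}_{\gamma f}$ for all $\gamma>0$. For linear equations this constant is classical [13]. The point of (1.4) is that it is retained for arbitrary $f$ and $g$ by a sequence that also solves (1.1).

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Adding constants does not change proximal mappings, so we normalize
$$\min g=\min f=0,\qquad\text{and hence}\qquad\min F_\lambda=0.$$
The algorithms use no function values. Recall that proximal mappings are nonexpansive, that Moreau envelopes are continuous and convex, and that a continuous convex function is weakly lower semicontinuous and everywhere subdifferentiable.

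**Definition 2.1.** A function $\omega$ has the *Kadec–Klee property at* $x$ if $x_k\rightharpoonup x$ and $\omega(x_k)\to\omega(x)$ imply $x_k\to x$.

Using this property to pass from weak to strong convergence is classical; see [4]. It is automatic in finite dimensions. It holds everywhere for continuous strongly convex functions, and for $\|\cdot\|^p+\psi$ with $p\ge1$ and $\psi$ continuous and convex.

**Definition 2.2.** A *deterministic method* accesses the inner problem by evaluating $A$, $A^*$, $\operatorname{prox}_{\gamma g}$ and $\operatorname{prox}_{\gamma f}$ at points and parameters $\gamma>0$ of its choice. It produces a sequence of outputs, with finitely many evaluations before each one. Every query and output is determined by the earlier answers. The method may use complete knowledge of $\omega$. A *round* consists of at most one evaluation of each of the four kinds.

**Lemma 2.3.** *Let $\varphi\in\Gamma_0(H)$, $\varphi(p)=0$ and $\xi=\operatorname{prox}_{\gamma\varphi}w$. Then $\langle w-\xi,\xi-p\rangle\ge\gamma\varphi(\xi)$.*

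*Proof.* This is the subgradient inequality for $(w-\xi)/\gamma\in\partial\varphi(\xi)$. □

**Lemma 2.4.** *Let $0=\pi_0<\pi_1<\cdots$ tend to infinity, and put $\theta_j=\pi_{j-1}/\pi_j$. Suppose that nonnegative sequences satisfy*
$$W_{j+1}\le\theta_jW_j+(1-\theta_j)c_j+\varepsilon_j,\qquad c_j\to0,\qquad\sum_j\varepsilon_j<\infty.$$
*Then $W_j\to0$.*

*Proof.* Multiplying by $\pi_j$ and summing gives $\pi_jW_{j+1}\le\sum_{i\le j}(\pi_i-\pi_{i-1})c_i+\sum_{i\le j}\pi_i\varepsilon_i$. Both sums are $o(\pi_j)$, by the lemmas of Toeplitz and Kronecker. □

## 3. Main results

We give a basic algorithm, then its accelerated version, and finally the converse theorem.

**Assumption 3.1.**

(a) $g\in\Gamma_0(H_1)$, $f\in\Gamma_0(H_2)$, and $A$ is bounded and linear.

(b) $\Omega=\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\ne\emptyset$.

(c) $\omega:H_1\to\mathbb R$ is continuous and convex, (1.1) has a unique solution $x^*$, and $\omega$ has the Kadec–Klee property at $x^*$.

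Conditions (a) and (b) are those of [18], and (c) follows from the hypothesis on $\omega$ made there.

Put $\Psi(x)=g_1(x)+f_1(Ax)$, where $g_1,f_1$ are the Moreau envelopes with parameter $1$. The function $\Psi$ is continuous, convex and nonnegative, and its zero set is $\Omega$. Define
$$r(x)=x-\operatorname{prox}_gx,\qquad s(x)=Ax-\operatorname{prox}_fAx,\qquad G(x)=r(x)+A^*s(x),$$
$$Tx=x-\mu(x)G(x),\qquad\mu(x)=\frac{\|r(x)\|^2+\|s(x)\|^2}{\|G(x)\|^2},\tag{3.1}$$
with $Tx=x$ if $G(x)=0$. This step-size is a variant of those in [10, 12]. We combine it with the normalized subgradient step of Polyak [14], in the spirit of perturbed descent methods such as [6].

**Algorithm 1**

**Step 0.** Choose $w_1\in H_1$ and set $j:=1$.

**Step 1.** Take $\zeta_j\in\partial\omega(w_j)$. Put $d_j=\zeta_j/\|\zeta_j\|$, or $d_j=0$ if $\zeta_j=0$, and compute
$$w_{j+1}=\tfrac12Tw_j+\tfrac12\big(w_j-d_j/j\big).\tag{3.2}$$

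**Step 2.** Increase $j$ by one and return to Step 1.

**Lemma 3.1.** *Assume* (a) *and* (b)*, and let $\mu_0=1/(1+\|A\|^2)$. Then $Tx=x$ if and only if $x\in\Omega$. Moreover, for $x\in H_1$ and $p\in\Omega$,*
$$\|Tx-p\|^2\le\|x-p\|^2-\max\{2\mu_0\Psi(x),\ \|Tx-x\|^2\}.\tag{3.3}$$

*Proof.* Write $S=\|r(x)\|^2+\|s(x)\|^2$, so that $\Psi(x)=g(\operatorname{prox}_gx)+f(\operatorname{prox}_fAx)+S/2$. Lemma 2.3 gives
$$\langle G(x),x-p\rangle\ge S+g(\operatorname{prox}_gx)+f(\operatorname{prox}_fAx)=\Psi(x)+S/2.$$
Thus $G(x)=0$, $S=0$ and $x\in\Omega$ are equivalent. This proves the first claim, and (3.3) for $x\in\Omega$.

For $x\notin\Omega$, expanding the square gives $\|Tx-p\|^2\le\|x-p\|^2-2\mu(x)\Psi(x)$. Finally, $\mu(x)\ge\mu_0$ by the Cauchy–Schwarz inequality, and $2\mu(x)\Psi(x)\ge\mu(x)S=\|Tx-x\|^2$. □

**Theorem 3.2.** *Under Assumption 3.1, the sequence $\{w_j\}$ of Algorithm 1 converges strongly to $x^*$.*

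*Proof.* Fix $\varepsilon>0$ and put $\phi=\max\{\omega-\omega(x^*),\Psi\}$.

**Step 1.** We show that there is $\delta>0$ such that
$$\phi(w)\ge\delta\|w-x^*\|/\varepsilon\quad\text{whenever }\|w-x^*\|\ge\varepsilon.\tag{3.4}$$
Since $\phi$ is convex and $\phi(x^*)=0$, it suffices to consider the sphere $\|w-x^*\|=\varepsilon$. Suppose that $\phi(p_k)\to0$ for points $p_k$ on this sphere. Along a subsequence, $p_k\rightharpoonup\bar p$. Weak lower semicontinuity gives $\bar p\in\Omega$ and
$$\omega(\bar p)\le\liminf\omega(p_k)\le\limsup\omega(p_k)\le\omega(x^*).$$
Hence $\bar p=x^*$ and $\omega(p_k)\to\omega(x^*)$. The Kadec–Klee property gives $p_k\to x^*$, a contradiction.

**Step 2.** We show that $t_j:=\|w_j-x^*\|\le2\varepsilon$ for all large $j$. By (3.2), (3.3) and convexity,
$$t_{j+1}^2\le t_j^2-\mu_0\Psi(w_j)-\frac{\langle d_j,w_j-x^*\rangle}{j}+\frac1{2j^2},\qquad t_{j+1}\le t_j+\frac1{2j}.\tag{3.5}$$
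Choose $\sigma>0$ such that $\omega<\omega(x^*)+\delta$ on the closed ball of radius $\sigma$ about $x^*$. If $t_j\ge\varepsilon$, then (3.4) leaves two cases.

- If $\Psi(w_j)\ge\delta t_j/\varepsilon$, then $t_{j+1}^2\le t_j^2-t_j(\mu_0\delta/\varepsilon-1/j)+1/(2j^2)$.
- If $\omega(w_j)\ge\omega(x^*)+\delta$, then $\langle\zeta_j,x^*+\sigma d_j-w_j\rangle\le\omega(x^*+\sigma d_j)-\omega(w_j)<0$. Thus $\zeta_j\neq0$ and $\langle d_j,w_j-x^*\rangle\ge\sigma$.

In both cases, for $j$ beyond some index $j_0$,
$$t_j\ge\varepsilon\quad\Longrightarrow\quad t_{j+1}^2\le t_j^2-\frac{\sigma}{2j}.$$
Since $\sum1/j=\infty$, some $j\ge\max\{j_0,1/\varepsilon\}$ satisfies $t_j<\varepsilon$. From that index on, this implication and the second inequality in (3.5) keep $t_j\le2\varepsilon$. □

We now accelerate Algorithm 1. The inner work is done in blocks of the relaxed primal–dual iteration of [2, 3], taken with relaxation parameter $2$ and with an unrelaxed half-step at each end.

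**Block** $\mathcal B(b,u,\kappa,\gamma,m)$. The input is $b\in H_1$, $u\in H_2$, $\kappa,\gamma>0$ and an integer $m\ge1$. Put $K=A/\kappa$, $q_0=u$ and $v_0=\xi_0=\operatorname{prox}_{\gamma g}(b-K^*u)$. For $i=0,\dots,m-1$, compute
$$\eta_i=\operatorname{prox}_{\gamma\kappa^2f}(Av_i+\kappa q_i),\qquad e_i=(Av_i-\eta_i)/\kappa,$$
and, if $i\le m-2$,
$$q_{i+1}=q_i+2e_i,\qquad\xi_{i+1}=\operatorname{prox}_{\gamma g}(v_i-K^*q_{i+1}),\qquad v_{i+1}=2\xi_{i+1}-v_i.$$
Return $b^+=v_{m-1}-K^*e_{m-1}$, $u^+=q_{m-1}+e_{m-1}$, and
$$\tilde x=\frac{\xi_0+2\sum_{i=1}^{m-1}\xi_i}{2m-1},\qquad\tilde y=\frac{2\sum_{i=0}^{m-2}\eta_i+\eta_{m-1}}{2m-1}.$$
The block is *valid* if $\|K^*q\|\le\|q\|$ for all $q\in\{q_0,\dots,q_{m-1},e_{m-1}\}$.

A block, including this test, costs $m+1$ rounds. An invalid block shows that $\kappa<\|A\|$.

Steps for $\omega$ may carry an iterate far from $\Omega$, which would make the inner rate depend on $\omega$. We therefore keep two centres that share one dual variable. The centre $a_j$ follows Algorithm 1 by Halpern averaging [5]. The centre $z_j$ never moves away from any point of $\Omega$, and it takes over temporarily when the first centre produces too large a dual variable.

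Put
$$\pi_j=\ln(j+1),\qquad\theta_j=\pi_{j-1}/\pi_j,\qquad k_j=\lfloor\ln j\rfloor+1,\qquad N_j=1+j(j+5)/2.$$

**Algorithm 2**

**Step 0.** Choose $x_0\in H_1$. Put $z_1=a_1=w_1=Tx_0$ and $\rho=\|Tx_0-x_0\|$. If this number is zero, take any $\rho>0$. Set $u_1=0$, $\ell_1=0$ and $j:=1$.

**Step 1.** Put $\hat a_j=\theta_ja_j+(1-\theta_j)w_j$ and $\hat u_j=\theta_ju_j$. Stage $j$ is *guarded* if some stage $i<j$ with $\lfloor\sqrt i\rfloor=\lfloor\sqrt j\rfloor$ was rejected in Step 2, and *free* otherwise. Let $b_j=z_j$ in a guarded stage and $b_j=\hat a_j$ in a free stage. Compute
$$\kappa_j=\ell_j+j^{-1/2},\qquad\gamma_j=e^{5j}\big(1+\|b_j-z_1\|^2/\rho^2\big),$$
$$(b_j^+,u_j^+,\tilde x_j,\tilde y_j)=\mathcal B(b_j,\hat u_j,\kappa_j,\gamma_j,j).$$

**Step 2.** Start from $(a_{j+1},u_{j+1},z_{j+1},\ell_{j+1},\tau_j)=(\hat a_j,\hat u_j,z_j,\ell_j,0)$ and make the following changes.

- If the block is invalid, set $\ell_{j+1}=\kappa_j$.
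- If the block is valid, the stage is free and $\|u_j^+\|>\rho$, then the stage is *rejected* and nothing is changed.
- In all other cases the stage is *accepted*. Set $u_{j+1}=u_j^+$ and $\tau_j=(2j-1)/\kappa_j$. If the stage is free, set $a_{j+1}=b_j^+$. If it is guarded and $\|u_j^+\|>\|\hat u_j\|$, set $z_{j+1}=b_j^+$.

**Step 3.** Put $D_j=\sum_{i=k_j}^j\pi_i\tau_i$. For $N_j\le n<N_{j+1}$, output
$$(x_n,y_n)=\frac1{D_j}\sum_{i=k_j}^j\pi_i\tau_i(\tilde x_i,\tilde y_i),\tag{3.6}$$
or $(z_1,Az_1)$ if $D_j=0$. Compute $w_{j+1}$ by (3.2), increase $j$ by one and return to Step 1.

Stage $j$ costs at most $j+2$ rounds. Hence $(x_n,y_n)$ is available after at most $n$ rounds and $\sqrt{2n}$ subgradients of $\omega$, counting all discarded work.

**Lemma 3.3.** *Assume* (a) *and* (b)*. Every block satisfies*
$$u^+=u+\frac{2m-1}{\kappa}(A\tilde x-\tilde y).\tag{3.7}$$
*If the block is valid, $p\in\Omega$ and $E=\|b-p\|^2+\|u\|^2$, then*
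$$\|b^+-p\|^2+\|u^+\|^2+2\gamma(2m-1)\big(g(\tilde x)+f(\tilde y)\big)\le E,\tag{3.8}$$
$$\|\tilde x-p\|^2\le2E.\tag{3.9}$$

*Proof.* Since $2\xi_{i+1}=v_i+v_{i+1}$, we have $(2m-1)\tilde x=2\sum_{i\le m-2}v_i+v_{m-1}$. Together with $u^+-u=2\sum_{i\le m-2}e_i+e_{m-1}$, this gives (3.7).

Define
$$E^\pm(v,q)=\|v-p\|^2\pm2\langle K(v-p),q\rangle+\|q\|^2,\qquad P_i=\langle q_i+e_i,K(v_i-p)-e_i\rangle.$$
We do not need $E^\pm$ to be nonnegative. Since $\kappa^2P_i=\langle Av_i+\kappa q_i-\eta_i,\eta_i-Ap\rangle$, Lemma 2.3 gives $P_i\ge\gamma f(\eta_i)$. Expanding squares and using Lemma 2.3 again, we obtain
$$E-E^+(v_0,q_0)=\|b-v_0\|^2+2\langle b-K^*u-\xi_0,\xi_0-p\rangle\ge2\gamma g(\xi_0).$$
Similarly, for $0\le i\le m-2$,
$$E^+(v_i,q_i)-E^-(v_i,q_{i+1})=4P_i\ge4\gamma f(\eta_i),$$
$$E^-(v_i,q_{i+1})-E^+(v_{i+1},q_{i+1})=4\langle v_i-K^*q_{i+1}-\xi_{i+1},\xi_{i+1}-p\rangle\ge4\gamma g(\xi_{i+1}).$$
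At the last step, validity gives
$$E^+(v_{m-1},q_{m-1})-\|b^+-p\|^2-\|u^+\|^2=2P_{m-1}+\|e_{m-1}\|^2-\|K^*e_{m-1}\|^2\ge2\gamma f(\eta_{m-1}).$$
Adding these inequalities and using the convexity of $f$ and $g$ proves (3.8).

The same chain shows that $E^-(v_i,q_{i+1})\le E$. As $p$ is fixed by $\operatorname{prox}_{\gamma g}$,
$$\|\xi_{i+1}-p\|^2\le\|v_i-K^*q_{i+1}-p\|^2=E^-(v_i,q_{i+1})+\|K^*q_{i+1}\|^2-\|q_{i+1}\|^2\le E.$$
Also $\|\xi_0-p\|\le\|b-p\|+\|u\|\le\sqrt{2E}$. Convexity now gives (3.9). □

**Theorem 3.4.** *Let Assumption 3.1 hold and let $(x_n,y_n)$ be generated by Algorithm 2. Put $R=\operatorname{dist}(x_0,\Omega)$ if $x_0\notin\Omega$, and $R=\rho$ otherwise.*

(i) *The sequence $\{x_n\}$ converges strongly to $x^*$.*

(ii) *$\|Ax_n-y_n\|=o(n^{-1})$, and $F_\lambda(x_n)=o(n^{-2})$ for every $\lambda>0$.*

(iii) *For every $L>0$ there are $C$ and $n_0$, depending only on $L$, such that $\|A\|\le L$ and $n\ge n_0$ imply*
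$$\|Ax_n-y_n\|\le\Big(1+C\frac{\ln\ln n}{\ln n}\Big)\frac{LR}{2n},\qquad g(x_n)+f(y_n)\le\frac{CR^2}{n^3}.\tag{3.10}$$
*Consequently, for all $\lambda>0$,*
$$F_\lambda(x_n)\le\Big(1+C\frac{\ln\ln n}{\ln n}\Big)^2\frac{L^2R^2}{8\lambda n^2}+\frac{CR^2}{n^3}.\tag{3.11}$$

*Proof.* Fix $L>0$ with $\|A\|\le L$. All constants in $O(\cdot)$ below depend only on $L$. Let $p$ be the projection of $z_1$ onto $\Omega$. By Lemma 3.1 and the definition of $R$,
$$\|z_1-p\|^2+\rho^2\le R^2.\tag{3.12}$$

**Step 1.** We bound $D_j$ from below.

An invalid block at stage $i$ gives $\ell_{i+1}=\ell_i+i^{-1/2}<\|A\|$, and $\ell_i$ changes in no other way. Hence $\kappa_i\le L+i^{-1/2}$ for all $i$, and at most $L\sqrt j$ of the first $j$ blocks are invalid. There is at most one rejection for each value of $\lfloor\sqrt i\rfloor$. Thus all but at most $(L+1)\sqrt j$ of the first $j$ stages are accepted.

Let $t=j/\ln j$, which exceeds $k_j$ for large $j$. Keep only the terms of $D_j$ with $i\ge t$. Since $\sum_{t\le i\le j}(2i-1)\ge j^2-t^2$, for large $j$ we get
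$$D_j\ge\frac{(\ln t)\big(j^2-t^2-2(L+1)j^{3/2}\big)}{L+t^{-1/2}}=\frac{j^2\ln j}{L}\Big(1-O\Big(\frac{\ln\ln j}{\ln j}\Big)\Big).\tag{3.13}$$
In particular, $D_j>0$ beyond an index depending only on $L$.

**Step 2.** We show that $\|u_j\|\le R$ for all $j$.

Put $\varepsilon_j=\max\{0,\|u_j^+\|^2-\|\hat u_j\|^2\}$ if stage $j$ is guarded and accepted, and $\varepsilon_j=0$ otherwise. By (3.8) and the update of $z_j$,
$$\|z_{j+1}-p\|^2\le\|z_j-p\|^2-\varepsilon_j,\qquad\text{so}\qquad\sum_j\varepsilon_j\le\|z_1-p\|^2.\tag{3.14}$$
After an accepted free stage, $\|u_{j+1}\|\le\rho$. After any other stage, $\|u_{j+1}\|^2\le\|u_j\|^2+\varepsilon_j$. Induction and (3.12) give $\|u_{j+1}\|^2\le\rho^2+\sum_{i\le j}\varepsilon_i\le R^2$.

**Step 3.** We prove (iii).

By (3.7), every stage satisfies $\pi_iu_{i+1}-\pi_{i-1}u_i=\pi_i\tau_i(A\tilde x_i-\tilde y_i)$. For large $j$ and $N_j\le n<N_{j+1}$, summation gives
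$$D_j(Ax_n-y_n)=\pi_ju_{j+1}-\pi_{k_j-1}u_{k_j}.\tag{3.15}$$
By Step 2, the right side has norm at most $(\ln(j+1)+\ln k_j)R$. Since $2n=j^2+O(j)$, (3.13) yields the first inequality in (3.10).

Next, (3.12) and Step 2 give
$$\|b_i-p\|^2+\|\hat u_i\|^2\le2\|b_i-z_1\|^2+3R^2\le3R^2e^{-5i}\gamma_i.$$
For an accepted stage, (3.8) and $\kappa_i\ge i^{-1/2}$ therefore imply
$$\tau_i\big(g(\tilde x_i)+f(\tilde y_i)\big)\le\tfrac32R^2\sqrt i\,e^{-5i}\le\tfrac32R^2e^{-4i}.$$
Using convexity, $k_j>\ln j$ and (3.13), we conclude that
$$g(x_n)+f(y_n)\le\frac{3R^2\pi_j}{j^4D_j}=O(R^2j^{-6})=O(R^2n^{-3}).$$
This proves (3.10). Inequality (3.11) follows from
$$F_\lambda(x_n)\le g(x_n)+f(y_n)+\frac1{2\lambda}\|Ax_n-y_n\|^2.\tag{3.16}$$

**Step 4.** We prove (i) and (ii).

Put $W_j=\|a_j-x^*\|^2+\|u_j\|^2$ and $\hat W_j=\|\hat a_j-x^*\|^2+\|\hat u_j\|^2$. Then
$$\hat W_j\le\theta_jW_j+(1-\theta_j)\|w_j-x^*\|^2,\qquad W_{j+1}\le\hat W_j+\varepsilon_j.$$
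The first inequality is convexity. The second follows from (3.8), applied at $x^*$, in an accepted free stage, and from the definitions in every other stage. Theorem 3.2, (3.14) and Lemma 2.4 give $W_j\to0$, and hence $\hat W_j\to0$.

In a free stage with a valid block, $\|u_j^+\|^2\le\hat W_j$ by (3.8). Only finitely many stages are therefore rejected, so all late stages are free. By (3.9), every late accepted stage satisfies $\|\tilde x_j-x^*\|^2\le2\hat W_j$. Since $k_j\to\infty$, the convex combinations $x_n$ in (3.6) converge strongly to $x^*$.

Finally, $u_j\to0$, so the right side of (3.15) has norm $o(\ln j)$. Now (3.13) gives $\|Ax_n-y_n\|=o(n^{-1})$. Together with (3.10) and (3.16), this proves (ii). □

If $\omega$ is differentiable, $x^*$ is the unique point of $\Omega$ satisfying $\langle\nabla\omega(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$, as in [18]. Note that the rates concern the inner level only, and that the remainder in (3.10) decays slowly. No rate is claimed for $\|x_n-x^*\|$.

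The next theorem shows that no other choice of deterministic method removes the Kadec–Klee hypothesis. Its proof uses a resisting oracle, a standard tool for finite-time lower bounds [13], over an infinite run.

**Theorem 3.5.** *Let $\omega:H_1\to\mathbb R$ be continuous and strictly convex. The following are equivalent.*

(i) *$\omega$ has the Kadec–Klee property at every point that is not a global minimizer of $\omega$.*

(ii) *Some deterministic method converges strongly to the solution of* (1.1) *for all data that satisfy Assumption 3.1*(a)*,* (b) *and for which* (1.1) *is solvable.*

(iii) *Some deterministic method does so for all such data with $H_2=H_1$, $A=I$ and $g=0$.*

*Proof.* Assume (i). If $\omega$ has a global minimizer, it is unique. The method first checks whether $T$ fixes this point and, if so, outputs it forever. In every other case the solution of (1.1) is unique and is not a global minimizer, so Theorem 3.4 applies. This proves (ii), and (ii) clearly implies (iii).

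Now take a method as in (iii) and suppose that (i) fails. Then there are points $\bar x,\hat x,p_k$ and a number $c>0$ with
$$p_k\rightharpoonup\bar x,\qquad\omega(p_k)\to\omega(\bar x),\qquad\|p_k-\bar x\|\ge c,\qquad\Delta:=\omega(\bar x)-\omega(\hat x)>0.$$
In particular, $H_1$ is infinite-dimensional. Fix $\zeta\in\partial\omega(\bar x)$ and put
$$M=\langle\zeta,\bar x-\hat x\rangle\ge\Delta,\qquad\nu=\frac{c\Delta}{24M}.$$
Let $B$ be a closed ball whose interior contains $\bar x$, $\hat x$ and all $p_k$.

Only queries to $\operatorname{prox}_{\gamma f}$ carry information. By inserting dummy queries and repeating outputs, we may assume that exactly one such query precedes each output. We construct an $f$ for which the outputs do not converge.

**Step 1.** Let $h_1,\dots,h_N$ be continuous affine functions that are negative at $\bar x$. We claim that there is a nondegenerate closed segment $J\subset B$, lying on a line that misses $\bar x$, such that every $v\in J$ has two properties:

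- $h_i(v)<0$ for all $i$;
- the minimizer of $\omega$ on $[\bar x,v]$ is at distance more than $3\nu$ from $\bar x$.

Choose $\delta\in(0,1)$ so small that $(1-\delta)c-\delta\|\hat x-\bar x\|>c/2$ and $h_i((1-\delta)\bar x+\delta\hat x)<0$ for all $i$. By weak convergence and convexity, for large $k$ the point $v=(1-\delta)p_k+\delta\hat x\in\operatorname{int}B$ satisfies
$$\max_ih_i(v)<0,\quad\|v-\bar x\|>\frac c2,\quad\omega(v)<\omega(\bar x)-\frac{\delta\Delta}2,\quad\langle\zeta,v-\bar x\rangle>-2\delta M.$$
These conditions are open, so they hold on a segment $J$ of the required kind. If $v\in J$ and $x=\bar x+t(v-\bar x)$ minimizes $\omega$ on $[\bar x,v]$, then
$$\omega(\bar x)-2t\delta M\le\omega(x)\le\omega(v)<\omega(\bar x)-\delta\Delta/2.$$
Thus $t>\Delta/(4M)$ and $\|x-\bar x\|>3\nu$.

**Step 2.** We describe how queries are answered.

A query $(\gamma,q)$ with $q=\bar x$ will receive the answer $\bar x$. For any other query we record the answer $y_i$ together with an affine function $h_i$ of slope $(q-y_i)/\gamma$. We say that $f\in\Gamma_0(H_1)$ *fits* the record if
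$$f(\bar x)=0,\qquad f\ge\operatorname{dist}(\cdot,B)^2,\qquad f\ge h_i\ \text{ and }\ f(y_i)=h_i(y_i)\ \text{ for all }i.$$
Such an $f$ reproduces all the answers, since $\bar x$ minimizes $f$ and the slope of $h_i$ belongs to $\partial f(y_i)$.

We maintain two properties: some function fits the record, and $h_i(\bar x)<0<h_i(y_i)$ for all $i$. They imply that
$$\sup\{\operatorname{dist}(\cdot,B)^2,h_1,h_2,\dots\}\tag{3.17}$$
also fits, because this function lies above every $h_i$ and below every fitting function.

The queries are handled in phases, alternately *near* and *far*. At the start of a phase, let $f$ be the function (3.17) for the current finite record. In a near phase, put $S=\{\bar x\}$. In a far phase, apply Step 1 to the recorded functions and put $S=\operatorname{conv}(\{\bar x\}\cup J)$. On receiving a query $(\gamma,q)$, proceed as follows.

1. In a far phase, replace $J$ by a nondegenerate closed subsegment of at most half its length and update $S$, in such a way that $q\notin S$ unless $q=\bar x$. This is possible because a point other than $\bar x$ lies on at most one segment $[\bar x,v]$ with $v\in J$.
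2. Replace $f$ by $\max\{f,\varepsilon\operatorname{dist}(\cdot,S)^2\}$. Here $\varepsilon\in(0,1]$ is so small that the finitely many positive values $f(y_i)$ are unchanged.
3. Answer $y=\operatorname{prox}_{\gamma f}q$.

The new $f$ fits the record. The sets $S\subset B$ decrease during the phase, and the affine functions recorded before the phase are negative on them. Hence $\operatorname{argmin}f=S$, and every $z\in S$ has a neighbourhood on which
$$0\le f(x)\le\|x-z\|^2.\tag{3.18}$$
In particular, $\partial f(z)=\{0\}$ for $z\in S$.

If $q=\bar x$, then $y=\bar x$. If $q\ne\bar x$, then $y\notin S$, since otherwise $q=y\in S$. In this case $f(y)>0$ and $d=(q-y)/\gamma\ne0$. We record $y$ and $h=f(y)+\langle d,\cdot-y\rangle\le f$. For small $t>0$, (3.18) gives
$$h(\bar x)+t\|d\|^2\le f(\bar x+td)\le t^2\|d\|^2,$$
so $h(\bar x)<0$. Both properties of the record are preserved.

**Step 3.** We end a near phase at its first output within distance $\nu$ of $\bar x$, and a far phase at its first output at distance more than $2\nu$ from $\bar x$.

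Every phase ends. Indeed, suppose that some phase is infinite. The supremum of its increasing functions $f$ belongs to $\Gamma_0(H_1)$ and fits the whole record. Its set of minimizers is the intersection of the sets $S$. This is $\{\bar x\}$ in a near phase, and $[\bar x,v]$ with $v$ in the initial segment $J$ in a far phase. By (iii), the outputs converge to the minimizer of $\omega$ on this compact set. That point is $\bar x$ in the first case, and is more than $3\nu$ away from $\bar x$ in the second. In either case the phase ends, a contradiction.

Thus there are infinitely many phases of each kind. Let $f$ be the function (3.17) for the complete record. It fits this record, because the corresponding finite maxima fit every initial part of it. The set $\Omega=\operatorname{argmin}f$ contains $\bar x$ and lies in $B$, so it is weakly compact and (1.1) is solvable. On this problem the outputs are infinitely often within $\nu$ of $\bar x$ and infinitely often more than $2\nu$ away. They do not converge strongly, which contradicts (iii). □

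## 4. Illustrations

The two examples below are analytical. They show the limits of the hypothesis and of the rate.

**Example 4.1.** On $H_1=\ell^2$, let
$$\omega(x)=\sum_{i\ge1}\frac{x_i^2}{i^2}+\max\{\|x\|-1,0\}^2.$$
This function is strictly convex and coercive, its gradient is Lipschitz, and its minimizer is $0$. Let $\{e_k\}$ be the standard basis. The points $p_k=(e_1+e_k)/2$ converge weakly, but not strongly, to $\bar x=e_1/2$, and $\omega(p_k)\to\omega(\bar x)$. By Theorem 3.5, no deterministic method converges strongly for all consistent inner problems.

In contrast, Theorem 3.4 applies to $\omega+\varepsilon\|\cdot\|^4$ for every $\varepsilon>0$ and every consistent inner problem, although this function is not strongly convex.

**Example 4.2.** This is a version of Nemirovsky's lower bound for linear equations [13], included to verify the constant in our oracle model. Let $H_1=H_2=\ell^2$, $x_0=0$, $L,R>0$ and $n\ge1$. Consider any deterministic method that outputs $x$ after at most $n$ evaluations of $A^*$. We construct a problem with $\|A\|\le L$ and $\operatorname{dist}(0,\Omega)=R$ such that
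$$F_\lambda(x)\ge\frac{L^2R^2}{2\lambda(2n+1)^2}\quad\text{for all }\lambda>0.\tag{4.1}$$

Take orthonormal families $e_1,\dots,e_{n+1}$ and $h_1,\dots,h_{n+1}$, to be chosen below. Put $\tilde h_1=\sqrt2h_1$ and $\tilde h_i=h_i$ for $i\ge2$. Define
$$Ae_i=\frac L2(\tilde h_i-\tilde h_{i+1})\quad(i\le n),\qquad Ae_{n+1}=\frac L{\sqrt2}h_{n+1},$$
and let $A$ vanish on the orthogonal complement of the $e_i$. With $t_i=\langle y,h_i\rangle$,
$$\frac4{L^2}\|A^*y\|^2=(\sqrt2t_1-t_2)^2+\sum_{i=2}^n(t_i-t_{i+1})^2+2t_{n+1}^2\le4\|y\|^2,$$
so $\|A\|\le L$.

Let $c=R/\sqrt{n+1/2}$ and $b=cL\tilde h_1/2$. Take $g=0$ and let $f$ be the indicator function of $\{b\}$. The point $c(e_1+\dots+e_n+e_{n+1}/\sqrt2)$ is mapped to $b$ and has norm $R$. It is the minimum-norm point of $\Omega$, because $A$ is injective on the span of the $e_i$.

Fix $h_1$, and hence $f$, in advance. At the $k$th evaluation of $A^*$, choose $e_k$ orthogonal to all earlier arguments of $A$. At the same time, choose $h_{k+1}$ orthogonal to all arguments of $A^*$ so far, including the current one. Every answer then depends only on vectors already chosen. After the output, choose the remaining vectors in the same way, with $e_{n+1}\perp x$ as well.

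The vector $q=h_1/\sqrt2+h_2+\dots+h_{n+1}$ satisfies $\langle b-Ax,q\rangle=cL/2$ and $\|q\|^2=n+1/2$. Therefore $\|Ax-b\|\ge LR/(2n+1)$, which is (4.1). The leading constants $1/2$ in (3.10) and $1/8$ in (3.11) are thus optimal, even among deterministic methods that know $L$, $R$ and $n$ and ignore the outer problem.
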